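# A Short Proof of the Regret Bound for Bayesian Optimization using Lasso Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** LassoBO (Hoang et al., 2025) is a high-dimensional Bayesian optimization method that maximizes an upper confidence bound over $M_t$ random subspaces in round $t$. We give a one-page proof of its cumulative regret bound. The proof needs no discretization and no volume formula for high-dimensional balls. Its only geometric input is the volume of a cube, which it uses twice. The published theorem places no restriction on $M_t$, and we show that it is false in that generality. We prove a bound that is valid for every $M_t$. It implies the published inequality and its corollary under a growth condition met by the schedules proposed for LassoBO. The exponent of $t$ in this condition is optimal up to a universal factor.

## 1 Introduction

Many design and tuning problems ask for the maximum of a function that is known only through costly evaluations. Bayesian optimization (BO) models such a function by a Gaussian process (GP) and chooses each query by maximizing an acquisition function. For the upper confidence bound (UCB), Srinivas et al. (2010) bounded the cumulative regret of this procedure.

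In high dimensions, maximizing the acquisition function is itself hard. Tran-The et al. (2020) therefore restricted the maximization to finitely many random low-dimensional subspaces. Hoang et al. (2025) let a Lasso estimate of the inverse length scales choose the directions of these subspaces. Their main result, Theorem 4.2, bounds the regret in terms of the inverse length scales of the variables left out.

The only proof of that theorem known to us is the original one. It splits the regret into three terms, computes volumes of $\ell_1$-balls, and discretizes the best sampled subspace. It also has two gaps. The discretized subspace is chosen using the unknown function, so the posterior Gaussian tail bound does not apply to its points. In addition, an estimate that holds with probability $1-\delta$ in a single round is used in all rounds at once.

In this paper, we give a shorter argument that avoids both problems. The main idea is that the set on which the UCB underestimates the function has small volume, so it cannot fill a cube near the optimum. Our contributions are:

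- A self-contained proof of the regret bound, with the published exploration parameter and without a grid.
- A version of the bound for any number of subspaces. It also lowers the constant of the subspace term by a factor of order $\sqrt{D-d}$ when $d$ of the $D$ variables are selected.
- A counterexample showing that the published inequality requires a restriction on the number of subspaces.

## 2 Bayesian optimization with GP

Let $f\sim\mathcal{GP}(0,k)$ have continuously differentiable sample paths on $[0,1]^D$, with the usual normalization $k(\mathbf x,\mathbf x)\le1$. Let $\mathbf x^*$ be a maximizer, chosen measurably from $f$. Querying $\mathbf x$ returns $f(\mathbf x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

The dataset $\mathbb D_t$ consists of observations $\mathbb D_0$ at fixed initial points, followed by those at the queries $\mathbf x^1,\dots,\mathbf x^t$. Write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance given $\mathbb D_t$. The acquisition function and the cumulative regret are

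$$a_t(\mathbf x)=\mu_{t-1}(\mathbf x)+\sqrt{\beta_t}\,\sigma_{t-1}(\mathbf x),\qquad R_T=\sum_{t=1}^T\big(f(\mathbf x^*)-f(\mathbf x^t)\big).$$

The maximum information gain $\gamma_T$ is the supremum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points.

## 3 The Algorithm LassoBO

Given positive integers $M_t$, round $t$ of LassoBO proceeds as follows. Related methods are discussed in Section 6 of the supplement.

1. Use $\mathbb D_{t-1}$ to choose the important variables $I_t\subsetneq[D]$. Write points as $[v,z]$, where $v$ collects the coordinates in $I_t$.
2. Draw $M_t$ fresh independent uniform values $z_t^1,\dots,z_t^{M_t}$ of $z$.
3. Let $\mathcal X_t$ be the union of the subspaces $\{[v,z_t^j]:v\in[0,1]^{I_t}\}$ and the parallel subspace through the best observation so far.
4. Query $\mathbf x^t\in\arg\max_{\mathcal X_t}a_t$.

In step 1, Hoang et al. estimate the inverse squared length scales $\rho_1,\dots,\rho_D$ by $\ell_1$-penalized maximum likelihood. They keep the variables whose estimate is above average. Their theorem is asserted for any selection rule, and so is ours. We write

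$$d_t=|I_t|,\qquad \tilde d_t=\max_{s\le t}d_s,\qquad m_t=D-d_t,\qquad S_t=\sum_{i\notin I_t}\rho_i,\qquad \rho^*=\max_i\rho_i .$$

## 4 Theoretical Analysis

We work under the smoothness assumption of Hoang et al.

**Assumption 4.1.** There are $a\ge1$ and $b>0$ such that, for all $i\in[D]$ and $u>0$,

$$P\Big(\sup_{\mathbf x}|\partial f/\partial x_i|>u\sqrt{\rho_i}\Big)\le a\,e^{-(u/b)^2}.$$

(Letting $u\to0$ shows that $a\ge1$ is automatic unless $f$ is constant.) Fix $\delta\in(0,1)$ and define

$$\beta_t=2\log\frac{\pi^2t^2}{\delta}+2\tilde d_t\log\tau_t,\qquad \tau_t=t^2\max\Big\{1,\ 4b\tilde d_t\sqrt{\rho^*\log(12Da/\delta)}\Big\},$$

$$L=b\sqrt{\log\frac{2Da}{\delta}},\qquad \ell=\log\frac6\delta,\qquad C=2L\ell\max_{t\le T}(m_t!)^{1/m_t},\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}.$$

Theorem 4.2 of Hoang et al. asserts that, with probability at least $1-\delta$,

$$R_T\le\sqrt{\beta_TC_1T\gamma_T}+\frac{\pi^2}{6}+C\sqrt{\Big(\sum_{t=1}^TS_t\Big)\Big(\sum_{t=1}^TM_t^{-2/m_t}\Big)}.\tag{1}$$

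We have read three details of their statement as follows.

- They print $\sigma^2$ in $C_1$, where Srinivas et al. have $\sigma^{-2}$. For $\sigma\le1$, our version implies the printed one. We regard the printed version as a misprint, since it makes the first term vanish as $\sigma\to\infty$.
- Their $\Gamma(m_t+1)$ can be read as $m_t!$ or $(m_t+1)!$. We take the smaller value, which covers both readings.
- They omit the maximum with $1$ in $\tau_t$, which in their proof counts grid points per axis. The maximum only affects degenerate parameters, for which their $\beta_t$ can be negative.

Our main result follows. Its proof is in Section 7.

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and take any selection rule and any sequence $(M_t)$. Put*

$$N_t=\lfloor t^{(\tilde d_t+1)/2}\rfloor,\qquad K_t=\min\{M_t,N_t\},\qquad \bar m=\max_{t\le T}m_t.$$

*For each $T\ge1$, with probability at least $1-\delta$,*

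$$R_T\le\sqrt{\beta_TC_1T\gamma_T}+\frac34+L\ell\sqrt{2\bar m}\,\sqrt{\Big(\sum_{t=1}^TS_t\Big)\Big(\sum_{t=1}^TK_t^{-2/m_t}\Big)}.\tag{2}$$

*Moreover, (2) implies (1) whenever*

$$M_t\le N_t\,\max\{2,m_t/4\}^{m_t/2}\quad\text{for all }t\le T.\tag{3}$$

**Corollary 4.3.** *Suppose Assumption 4.1 holds and $d_t\ge1$ for all $t$. Let $M_t=\lceil t^{1/n}\rceil$, where $n\ge1$ and $n(D-1)>2$, and let $c_0\ge\frac{n(D-1)}{n(D-1)-2}$. With probability at least $1-\delta$,*

$$R_T\le\sqrt{\beta_TC_1T\gamma_T}+\frac{\pi^2}{6}+C\sqrt{c_0\sum_{t=1}^TS_t}\;\,T^{\frac12-\frac1{n(D-1)}}.$$

This is the corollary from which Hoang et al. deduce sublinear regret.

Condition (3) is mild. For their benchmark dimensions $D=300$ and $d_t=15$, it allows more than $10^{260}$ subspaces in every round. It cannot be dropped, however, as we prove in Section 8.

**Proposition 4.4.** *Fix $d\ge1$, $D=50(d+1)$, $\delta$, the initial points, and a selection rule with $d_t\le d$ for $t\le T$. For a positive integer $\rho$, let $k(\mathbf x,\mathbf x')=e^{-\rho\|\mathbf x-\mathbf x'\|_2^2/2}$. There are constants $a,b$ satisfying Assumption 4.1 for which the probability of (1) tends to $0$ as $\rho\to\infty$, in each of two cases:*

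*(a) $T=1$, $\sigma=1$ and $M_1=\rho^D$;*

*(b) $T=\sigma=\rho^2$ and $M_t=t^{50(d+1)}$.*

In both cases $\sigma\ge1$, so the failure also occurs with the printed $C_1$. Case (b) shows that the exponent in $N_t$ cannot be multiplied by $100$.

Case (a) applies to the Lasso rule itself. Take two initial points whose coordinate gaps $g_i\ge0$ have a unique maximum. The likelihood depends on the estimates $\hat\rho_i$ only through $\sum_i\hat\rho_ig_i^2$. The penalty therefore puts all weight on the largest gap, and $d_1\le1$.

## 5 Conclusion

We have derived the regret bound of LassoBO from three applications of elementary probability: a first moment bound on a volume, an exponential moment bound on a sum of distances, and a Gaussian tail bound at the queries. The argument also shows why the number of subspaces matters. Each subspace used in the analysis is another place where the UCB can fail, and $\beta_t$ pays for only a limited number of them.

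# Supplementary Materials

## 6 Related work

**Random subspaces.** The closest analysis is that of Tran-The et al. (2020), which Hoang et al. (2025) adapt. We take from it the comparison with the sampled subspace nearest to the optimum. Kim et al. (2025) treat random candidate points for functions of bounded RKHS norm, a setting in which confidence bounds hold on the whole domain.

**Confidence bounds on continuous domains.** The standard route is the discretization of Srinivas et al. (2010). Wang et al. (2026) tighten it with one-sided intervals and an adjustable mesh. Zheng (2026) instead calibrates a different exploration parameter through the supremum of the standardized posterior error. Lemma 7.3 below is the argument of Srinivas et al., included for completeness.

**Borrowed techniques.** Replacing a net by the volume of a neighborhood of the optimum is familiar from universal portfolios (Blum and Kalai, 1999). Lemma 7.2 combines a standard nearest-neighbor tail estimate (see Biau and Devroye, 2015) with the exponential supermartingale method for bounded variables (Freedman, 1973).

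## 7 Proof of Theorem 4.2

We split the regret of round $t$ at the optimized acquisition value:

$$f(\mathbf x^*)-f(\mathbf x^t)=\underbrace{f(\mathbf x^*)-a_t(\mathbf x^t)}_{\text{Term 1}}+\underbrace{a_t(\mathbf x^t)-f(\mathbf x^t)}_{\text{Term 2}}.$$

Write $\mathbf x^*=[v_t^*,z_t^*]$ and $\Delta_t=\min_{j\le K_t}\|z_t^j-z_t^*\|_\infty\in[0,1]$. We use two facts.

**(V)** For $0<r\le1$, the points of $[0,1]^n$ within sup-distance $r$ of a given point of $[0,1]^n$ have volume at least $r^n$. For $n=0$, the cube is a single point of volume $1$.

**(G)** Let $\mathcal F_t$ be the algorithm's information just before it observes the value at $\mathbf x^t$. Its random draws reveal nothing about $f$, so $f(\mathbf x)\mid\mathcal F_t\sim\mathcal N(\mu_{t-1}(\mathbf x),\sigma_{t-1}^2(\mathbf x))$ for every $\mathcal F_t$-measurable $\mathbf x$. A deviation of more than $\sqrt{\beta_t}\,\sigma_{t-1}(\mathbf x)$ in a given direction thus has conditional probability at most

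$$p_t=\tfrac12e^{-\beta_t/2}=\frac{\delta}{2\pi^2t^2}\,\tau_t^{-\tilde d_t}.$$

**Lemma 7.1 (Bounding Term 1).** *With probability at least $1-2\delta/3$, for all $t$,*

$$f(\mathbf x^*)-a_t(\mathbf x^t)\le\tfrac14t^{-3/2}+L\sqrt{m_tS_t}\,\Delta_t .$$

*Proof.* Put $h_t=\sqrt t/\tau_t\le1$. Let

$$B_t=\sum_{j\le K_t}\operatorname{vol}\{v:\ f([v,z_t^j])>a_t([v,z_t^j])\}$$

be the total volume on which the UCB fails in the first $K_t$ subspaces. Fubini's theorem, (G) and $K_t\le t^{(\tilde d_t+1)/2}$ give

$$\mathbb E[B_t\mid\mathcal F_t]\le K_tp_t\le\frac{\delta}{2\pi^2}\,t^{-3/2}h_t^{\tilde d_t}\le\frac{\delta}{2\pi^2}\,t^{-3/2}h_t^{d_t}.\tag{4}$$

By Markov's inequality and $\sum_tt^{-3/2}<3$, we have $B_t<h_t^{d_t}$ for all $t$, except with probability at most $\delta/6$. By Assumption 4.1, $\sup|\partial f/\partial x_i|\le L\sqrt{\rho_i}$ for all $i$, except with probability at most $\delta/2$.

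Suppose both events hold, and let $j$ attain $\Delta_t$. By (V), the points $v$ with $\|v-v_t^*\|_\infty\le h_t$ have volume greater than $B_t$. One of them therefore satisfies

$$f([v,z_t^j])\le a_t([v,z_t^j])\le a_t(\mathbf x^t).$$

For this $v$, the derivative bounds give

$$f(\mathbf x^*)-f([v,z_t^j])\le Ld_t\sqrt{\rho^*}\,h_t+L\Delta_t\sum_{i\notin I_t}\sqrt{\rho_i}\le\tfrac14t^{-3/2}+L\sqrt{m_tS_t}\,\Delta_t,$$

using $\tau_t\ge4Ld_t\sqrt{\rho^*}\,t^2$ and Cauchy–Schwarz. ∎

**Lemma 7.2 (Bounding the distances).** *Let $V=\sum_{t\le T}K_t^{-2/m_t}$. With probability at least $1-\delta/6$, we have $\sum_{t\le T}\Delta_t^2\le2\ell^2V$.*

*Proof.* Let $P_t$ and $\mathbb E_t$ condition on $f$ and on everything before step 2 of round $t$. By (V),

$$P_t(\Delta_t>r)\le(1-r^{m_t})^{K_t}\le e^{-K_tr^{m_t}}\qquad(0<r\le1).$$

So $K_t\Delta_t^{m_t}$ is stochastically dominated by a standard exponential variable, whose second moment is $2$. Jensen's inequality gives

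$$\mathbb E_t\Delta_t^2\le\big(\mathbb E_t\Delta_t^{2m_t}\big)^{1/m_t}\le2K_t^{-2/m_t}.$$

Since $1+u\le e^u$, successive conditioning shows that $e^{-2V}\prod_{t\le T}(1+\Delta_t^2)$ has expectation at most $1$. By Markov's inequality, it is at most $e^\ell$ with probability at least $1-\delta/6$. As $2^u\le1+u$ on $[0,1]$, on this event

$$\sum_{t\le T}\Delta_t^2\le\frac{2V+\ell}{\log2}\le2\ell^2\max\{1,V\},\tag{5}$$

where the last step uses $\ell\ge\log6$. Finally, $K_1=1$ gives $V\ge1$. ∎

**Lemma 7.3 (Bounding Term 2).** *With probability at least $1-\delta/12$,*

$$\sum_{t\le T}\big(a_t(\mathbf x^t)-f(\mathbf x^t)\big)\le\sqrt{\beta_TC_1T\gamma_T}.$$

*Proof.* Put $s_t=\sigma_{t-1}(\mathbf x^t)\le1$. By (G) and the monotonicity of $\beta_t$, every summand is at most $2\sqrt{\beta_T}\,s_t$, except with probability at most $\sum_t\delta/(2\pi^2t^2)=\delta/12$.

Let $\mathbf K$ and $\mathbf K_0\preceq\mathbf K$ be the kernel matrices of $\mathbf x^1,\dots,\mathbf x^T$ under the prior and under the posterior given $\mathbb D_0$. Concavity of the logarithm and successive Schur complements give

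$$\log(1+\sigma^{-2})\sum_ts_t^2\le\sum_t\log(1+\sigma^{-2}s_t^2)=\log\det(\mathbf I+\sigma^{-2}\mathbf K_0)\le2\gamma_T.$$

Hence $\sum_ts_t^2\le C_1\gamma_T/4$, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 4.2.* The three lemmas hold together with probability at least $1-\delta$. On this event, Cauchy–Schwarz bounds the sum of Term 1 over $t\le T$ by

$$\frac34+L\sqrt{\bar m\sum_tS_t}\,\sqrt{\sum_t\Delta_t^2}\ \le\ \frac34+L\ell\sqrt{2\bar m}\,\sqrt{V\sum_tS_t}.$$

Adding Lemma 7.3 gives (2).

Now put $q=\max\{2,\bar m/4\}$. Condition (3) gives $K_t^{-2/m_t}\le qM_t^{-2/m_t}$. The inequalities $(m!)^2\ge m^m$ and $m!\ge(m/e)^m$ give $C^2\ge2\bar m\,qL^2\ell^2$. Hence (2) implies (1). ∎

*Proof of Corollary 4.3.* Here $M_t\le t\le N_t$, so (3) holds. With $p=\frac{2}{n(D-1)}<1$, we have $\sum_tM_t^{-2/m_t}\le\int_0^Tu^{-p}\,du\le c_0T^{1-p}$. Substitute this into (1). ∎

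**Remark.** Schedules that violate (3) can instead be handled by exploring more. If $2\log\max_{s\le t}M_s$ is added to $\beta_t$, then (4) holds with $K_t=M_t$. The same proof then gives (1) for every schedule with $M_1=1$, however fast it grows. For arbitrary $M_1$, by (5), it gives (1) with the last sum replaced by its maximum with $1$.

## 8 Proof of Proposition 4.4

This section is not used in Section 7. All limits are taken as $\rho\to\infty$, and we write $\Lambda=\sqrt{(d+1)\log\rho}$.

**The claimed bound.** Write $f(\mathbf x)=g(\sqrt\rho\,\mathbf x)$, where $g$ is stationary and its law does not depend on $\rho$. The supremum of a continuous Gaussian process on a compact set has a Gaussian tail, by the Borell–TIS inequality (Adler and Taylor, 2007, Chapter 2). So $g$ satisfies Assumption 4.1 on every unit cube, with all $\rho_i=1$ and some fixed $a_0,b$. A union bound over unit cubes shows that $f$ satisfies it with $a=a_0\lceil\sqrt\rho\,\rceil^D$ and the same $b$.

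Thus $C=O(\sqrt{\log\rho})$. Since $T\le\rho^2$, for large $\rho$ we have

$$\beta_T\le(9d+8)\log\rho+O(\log\log\rho)\le9\Lambda^2.$$

Hadamard's inequality gives $C_1\gamma_T\le4T$. In both cases, the last term of (1) is at most $CT\sqrt{2D/\rho}=o(T)$. The right side of (1) is therefore at most $6T\Lambda+O(T)$.

**The optimum.** The cube contains $J\ge(\sqrt\rho/2)^D$ points at mutual distance at least $2/\sqrt\rho$. The values of $f$ at these points have correlations at most $e^{-2}$.

Slepian's inequality (ibid.) says that raising the correlations of a standardized Gaussian vector makes its maximum stochastically smaller. So $f(\mathbf x^*)$ stochastically dominates

$$e^{-1}\xi_0+\sqrt{1-e^{-2}}\,\max_{1\le j\le J}\xi_j,$$

where the $\xi_j$ are independent standard normal variables. We have $\max_j\xi_j/\sqrt{2\log J}\to1$ in probability, and $\sqrt{50(1-e^{-2})}>6.5$. Hence $f(\mathbf x^*)\ge6.5\Lambda$ with probability tending to $1$.

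**The queries.** We show that $T^{-1}\sum_tf(\mathbf x^t)$ is bounded in probability. Let $n_0$ be the number of initial points.

In case (a), let $\mathbf y$ be the vector of initial observations. Then $\sup|\mu_0|\le\sqrt{n_0}\,\|\mathbf y\|_2$, $\mathbb E\|\mathbf y\|_2^2=2n_0$ and $\sigma_0\le1$. The claim follows from (G).

In case (b), let $P$ be the joint law of $f$ and the run. Let $Q$ be the corresponding law when every observation is replaced by its noise alone. Under $Q$ the queries are independent of $f$, so $\mathbb E_Q|\sum_tf(\mathbf x^t)|\le T$. The chain rule gives

$$\mathrm{KL}(Q\,\|\,P)=\frac{n_0+T}{2\sigma^2}\to0,$$

and Pinsker's inequality transfers the claim to $P$.

Consequently $R_T\ge6.4\,T\Lambda$ with probability tending to $1$. For large $\rho$, this exceeds the right side of (1). ∎

## 9 Limitation

Like the original analysis, ours assumes that the acquisition function is maximized exactly and that the posterior uses the true kernel. The Lasso estimate enters only through $I_t$. We do not determine the exact growth rate of $M_t$ at which (1) starts to fail, and our polynomial counterexample uses a noise level that grows with the horizon.
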